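# Interchangeability forces complete preferences in matrix games with multi-dimensional payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a rule which selects strategy pairs in all matrix games with payoffs in $\mathbb R^K$. Suppose that solutions exist, are interchangeable, survive the removal of unused strategies and do not depend on redundant ones, and that one player is nowhere totally indifferent. No order, continuity, optimization or conflict of interest is assumed. It is shown that there is a price vector, unique up to scaling and the same for all games, all of whose scalar saddle points are selected. Nothing else is selected once an arbitrarily small multiple of a fixed side game is added. For payoffs in an open convex set, the price vector is replaced by a complete, transitive and continuous betweenness preference. Moreover, for $K\ge2$, no consistent refinement of Shapley equilibria is interchangeable and independent of units, none yields a unique payoff vector, and none uses only the minimal strategies of Hamel and Löhne.

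## 1 Introduction

This paper asks whether players with incomplete preferences can have optimal strategies in the sense of von Neumann. In a scalar zero-sum game, each player can be advised separately. Solutions exist, any two recommended strategies form a solution, and a solution remains one if strategies which it does not use are taken away.

Shapley [22] defined equilibria for games with vector payoffs. Aumann [2], who developed utility theory without the completeness axiom, expected such equilibria to be interchangeable. Corley [7] showed that they are not. Hamel and Löhne [12] identify three obstacles to a satisfactory theory. There are too many Shapley equilibria. They are neither interchangeable nor optimal against the worst case. Finally, the vector order has no usable infimum and supremum from which a value could be built.

Hamel and Löhne respond by comparing sets of payoffs. Their set relation equilibria are interchangeable, but need not be Shapley equilibria. Their set Shapley equilibria restore the equilibrium property and lose interchangeability again. In a recent account, Hamel [11, Section 7] still finds that "it is not clear what to recommend players of such games."

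Has the right concept merely not been found yet?

We show that every concept with the three features above carries a complete preference within it. The main result, Theorem 2.4, starts from an arbitrary rule for selecting strategy pairs. Under a mild non-triviality condition, it derives that the players act on exactly opposed preferences which are complete, transitive and continuous and have flat indifference sets. On $\mathbb R^K$, this means fixed exchange rates between the criteria and minimax play of the resulting scalar game. Thus linear utility and the minimax solution are obtained together from conditions on solutions alone. Section 4 shows that, for consistent refinements of Shapley equilibria, each of the three obstacles in [12] is unavoidable.

Most axiomatic work on games takes the preferences as given. This applies to the characterizations of Nash equilibria by Peleg and Tijs [21], Norde et al. [19] and Brandl and Brandt [5], of multicriteria equilibria by Voorneveld et al. [25], and of maximin strategies by Brandl and Brandt [4]. It also applies to the theorem that adversarial games are zero-sum, see Khan et al. [14]. Hart et al. [13] derive utility and value jointly, but from a ranking of games which is assumed to be complete, transitive and continuous.

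Closest in spirit is Lee [16]. Building on Sprumont [24], he shows that interchangeability distinguishes zero-sum behavior among the Nash-rationalizable joint choices in a finite game form with pure strategies. Here, rationalizability is not assumed, and one preference over payoffs is obtained for all games. That existence of mixed solutions restricts the preferences is known from Fishburn's lexicographic games without equilibria [10].

Three devices in the proofs have precursors. Embedding a game into a larger one with a unique equilibrium is the ancestor method of [19, 20]. Symmetric auxiliary games are used in [4]. A player who sets prices goes back to Arrow and Debreu [1]. The main new step is Lemma 3.4. It uses interchangeability to produce solutions which are insensitive to payoffs that only a joint deviation can reach.

Section 2 contains the axioms and the main theorem, which is proved in Section 3. Section 4 treats the concepts of [12] and games with two different preferences. Two routine facts are verified in the appendix.

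## 2 Consistent solution concepts

Let $K\ge1$ and let $Z\subseteq\mathbb R^K$ be non-empty, open and convex. The setting of [12] is $Z=\mathbb R^K$. Other examples are the set of positive commodity bundles and the set of lotteries with full support on $K+1$ outcomes.

A *game* is a matrix $G=(g_{ij})_{m\times n}$ of any size with entries in $Z$. Player I chooses rows and player II chooses columns. Their sets of mixed strategies are $P$ and $Q$. As in [12],
$$
v(p,q)=\sum_{i,j}p_ig_{ij}q_j,\qquad v_I(p)=\{v(p,q)\mid q\in Q\},\qquad v_{II}(q)=\{v(p,q)\mid p\in P\}.
$$
By deviating from $(p,q)$, player I can reach the points of $v_{II}(q)$, and player II those of $v_I(p)$. The pure pair consisting of row $i$ and column $j$ is denoted by $(i,j)$.

**Definition 2.1.** A *solution concept* $S$ assigns to each game a set $S(G)\subseteq P\times Q$ of *solutions*. We consider the following axioms.

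- **(E) Existence.** $S(G)\neq\emptyset$ for all $G$.
- **(I) Interchangeability.** If $(p,q),(p',q')\in S(G)$, then $(p,q')\in S(G)$.
- **(U) Unused strategies.** A solution remains a solution if a row or column to which it gives probability zero is deleted.
- **(R) Redundant strategies.** Permuting rows or columns permutes the solutions accordingly. If $G'$ arises from $G$ by appending the row $\sum_i\lambda_ig_{i\cdot}$ with $\lambda\in P$, then $((p,t),q)\in S(G')$ if, and only if, $(p+t\lambda,q)\in S(G)$. The same holds for columns.
- **(D) Decisiveness.** If $G$ has one column whose entries are the vertices of a $K$-dimensional simplex, then $S(G)\ne P\times Q$.

The concept is called *consistent* if it satisfies (U) and (R). It is called *local* if membership of $(p,q)$ in $S(G)$ depends only on the triple $(v(p,q),v_I(p),v_{II}(q))$.

Axiom (I) is Nash's solvability condition [18]. Axiom (U) is independence of irrelevant alternatives [17, 21], and (R) is the invariance requirement of Kohlberg and Mertens [15]. Axiom (D) asks only that player I, when choosing alone from a full-dimensional simplex, rejects something.

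For $\alpha\in\mathbb R^K\setminus\{0\}$, let $S_\alpha(G)$ be the set of saddle points of the scalar game $(\alpha^Tg_{ij})$ in which player I minimizes. Its elements are called *$\alpha$-saddle points*. The concept $S_\alpha$ satisfies all five axioms.

**Example 2.2.** Let $Z=\mathbb R^K$ with $K\ge2$, ordered by $\mathbb R^K_+$. Each of the following concepts satisfies all axioms but one.

(i) A pair is a *Shapley equilibrium* if $v(p,q)\in\operatorname{Max}v_I(p)\cap\operatorname{Min}v_{II}(q)$, where Max and Min denote the sets of maximal and minimal points. This concept violates (I), see [7].

(ii) A strategy $p$ is *minimal* if $V_I(p)=v_I(p)-\mathbb R^K_+$ is minimal with respect to inclusion. *Maximal* strategies are defined symmetrically through $V_{II}(q)=v_{II}(q)+\mathbb R^K_+$. Pairs of such strategies are the *set relation equilibria* of [12]. They violate (U). Indeed, by [12, Example 2.7], $p=(\frac13,\frac23)$ and $q=(0,1)$ form such a pair in
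$$
\begin{pmatrix}(0,0)&(4,4)\\(3,1)&(1,3)\end{pmatrix},
$$
and $p$ is no longer minimal once the first column is deleted.

(iii) The pairs which are saddle points for all $K$ components at once violate (E).

(iv) The completely mixed pairs violate (R), and $S(G)=P\times Q$ violates (D).

If $Z\neq\mathbb R^K$, the concepts $S_\alpha$ are not the only examples satisfying all axioms.

**Definition 2.3.** A complete and transitive relation $\precsim$ on $Z$ is called a *betweenness preference* if for each $z\in Z$ there is a unit vector $\alpha(z)$ such that, for all $y\in Z$,
$$
y\precsim z\iff\alpha(z)^T(y-z)\le0,\qquad z\precsim y\iff\alpha(z)^T(y-z)\ge0 .
$$
The set of pairs $(p,q)$ with $v(p,q')\precsim v(p,q)\precsim v(p',q)$ for all $p'\in P$, $q'\in Q$ is denoted by $S_\precsim(G)$.

The indifference sets are sections of $Z$ by hyperplanes which need not be parallel. This is the geometric form of the betweenness property of Dekel [9] and Chew [6]. An example is the order given by $z_1/z_2$ on the open positive quadrant.

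For two games, $G\oplus H$ denotes the game in which both are played at once and the payoffs are added.

**Theorem 2.4.** *For each betweenness preference, $S_\precsim$ is local and satisfies (E), (I), (U), (R) and (D). Conversely, let $S$ satisfy these five axioms.*

*(a) There is exactly one betweenness preference $\precsim$ such that $S_\precsim(G)\subseteq S(G)$ for all games $G$. If $Z=\mathbb R^K$, then $S_\precsim=S_\alpha$ for some $\alpha\ne0$.*

*(b) There is a matrix $H$ with entries in $\mathbb R^K$, depending only on $K$, such that*
$$
S(G\oplus\varepsilon H)=S_\precsim(G\oplus\varepsilon H)
$$
*for all $G$ and all $\varepsilon>0$ for which this game has its entries in $Z$.*

*(c) If $S$ is local, then $S=S_\precsim$.*

By (a), the concepts $S_\precsim$ are precisely the inclusion-minimal ones satisfying the axioms. By (b), any further solutions disappear under an arbitrarily small perturbation. Such further solutions can occur.

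**Example 2.5.** Fix $\alpha\in\operatorname{int}\mathbb R^K_+$. Let $S(G)$ be the set of Shapley equilibria if all columns of $G$ are equal, and $S_\alpha(G)$ otherwise. All five axioms hold, and $S\ne S_\alpha$ for $K\geq 2$.

## 3 How to recover the preference

Throughout this section, $S$ satisfies the five axioms, and $|\cdot|$ is the Euclidean norm.

It is convenient to admit games $\Gamma=(P,Q,v)$ in which $P,Q$ are polytopes and $v$ is affine in each variable. Such a game is identified with the matrix game played on the vertices. Consistency yields the following *restriction principle* (Lemma A.1). If $\varphi\colon P'\to P$ and $\psi\colon Q'\to Q$ are affine and $(\varphi(p'),\psi(q'))$ solves $\Gamma$, then $(p',q')$ solves the game on $P'\times Q'$ with payoff $v(\varphi(\cdot),\psi(\cdot))$.

The summands of a sum of games may have payoffs outside $Z$, but $S$ is only applied to games with payoffs in $Z$.

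### 3.1 A forbidden configuration

**Lemma 3.1.** *There are no points $z,z',y\in Z$ and $K$-dimensional simplex $T=\operatorname{co}\{a_0,\dots,a_K\}\subseteq Z$ such that, for every $x\in T$, both $(1,1)$ and $(2,2)$ solve*
$$
\begin{pmatrix}z&y\\x&z'\\a_0&y\\\vdots&\vdots\\a_K&y\end{pmatrix}.\tag{3.1}
$$

*Proof.* Otherwise $(2,1)$ is a solution by (I). Delete the second column and the first row. The row $x$ is a mixture of the remaining ones, so by (R) this mixture solves the one-column game with entries $a_0,\dots,a_K$. Since $x\in T$ is arbitrary, this contradicts (D). $\square$

To apply the lemma, solutions found in different games must be placed into one matrix. This motivates the next definition.

**Definition 3.2.** Let $\rho>0$, let $A,B\subseteq Z$ be convex and let $z\in A\cap B$. The triple $(z,A,B)$ is called a *$\rho$-cross* if $(1,1)$ solves every game
$$
\begin{pmatrix}z&b\\a_1&w_1\\\vdots&\vdots\\a_m&w_m\end{pmatrix}
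\quad\text{with}\quad a_i\in A,\quad b\in B,\quad w_i\in Z,\quad |w_i-a_i-b+z|\le\rho .\tag{3.2}
$$
A *cross* is a $\rho$-cross for some $\rho>0$.

The property is preserved if $\rho$, $A$ or $B$ are made smaller.

**Lemma 3.3.** *Let $(z,A,B)$ and $(z',A',B')$ be $\rho$-crosses, and let $W$ be an open ball of diameter at most $\rho/2$ containing $z$ and $z'$. If $A'\cap B\cap W\ne\emptyset$, then $A\cap B'\cap W$ has empty interior.*

*Proof.* Otherwise take $y\in A'\cap B\cap W$ and a $K$-dimensional simplex $T\subseteq A\cap B'\cap W$. All entries of (3.1) lie in $W$, so the norm bound in (3.2) holds automatically. The first cross makes $(1,1)$ a solution. After exchanging the two columns and the first two rows, the second cross makes $(2,2)$ a solution. This contradicts Lemma 3.1. $\square$

### 3.2 Side bets

Crosses are obtained by adding many games of matching pennies. Let $e_1,\dots,e_K$ be an orthonormal basis and let $\nu\ge1$ be an integer. In the game $N_\nu$, player I chooses $\sigma$ and player II chooses $\tau$, both in $[-1,1]^{K\times6\nu}$. The payoff is
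$$
N_\nu(\sigma,\tau)=\frac1\nu\sum_{k=1}^K\sum_{l=1}^{6\nu}\sigma_{kl}\tau_{kl}\,e_k ,
$$
and its norm is at most $6\sqrt K$.

**Lemma 3.4.** *Let $\rho>0$, and let the payoff function $v$ of $\Gamma\oplus\rho N_\nu$ take values in a subset of $Z$ of diameter at most $d$. Set $\theta=\rho/(32d)$. By changing signs of coordinates of $\sigma$ and $\tau$, every solution can be turned into a solution $(p,q)$ with the following properties.*

*(i) Its components $\sigma,\tau$ satisfy $|N_\nu(\sigma,\tau)|\le3\sqrt K/\nu$.*

*(ii) With $z=v(p,q)$, the triple $\big(z,\;z+\theta(v_{II}(q)-z),\;z+\theta(v_I(p)-z)\big)$ is a $(\rho/8)$-cross.*

*Proof.* Changing the signs of $\sigma_{kl}$ and $\tau_{kl}$ together preserves $v$, hence it preserves the solution set. By (I), so does a change of only one of these two signs. All signs can therefore be chosen freely. We take $\tau\ge0$.

Fix $k$ and split the $6\nu$ indices $l$ into $2\nu$ triples. Within a triple, write $s_l=|\sigma_{kl}|$ and $t_l=\tau_{kl}$. Label the indices $1,2,3$ such that $t_2\ge t_1$ and $s_3\ge s_1$. This is possible: give label 2 to an index with the largest $t_l$, and order the other two by $s_l$. Choose the signs such that $\sigma$ equals $\epsilon(s_1,-s_2,-s_3)$ on the triple, with $\epsilon\in\{-1,1\}$ still to be fixed. With the convention $0/0=0$, define vectors supported on the triple by
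$$
\hat\xi=\epsilon\,(-1,\;t_1/t_2,\;0),\qquad\hat\eta=(-1,\;0,\;-s_1/s_3).
$$
Then $\sigma+\hat\xi$ and $\tau+\hat\eta$ lie in the cube, and
$$
\hat\xi^T\tau=0,\qquad\sigma^T\hat\eta=0,\qquad\hat\xi^T\hat\eta=\epsilon.\tag{3.3}
$$
The triple contributes $\epsilon\mu$ to $\sum_l\sigma_{kl}\tau_{kl}$, where $\mu=s_1t_1-s_2t_2-s_3t_3\in[-2,1]$. Sort the $2\nu$ triples by $\mu$ and let $\epsilon$ alternate. Then $|\sum\epsilon\mu|\le3$, and each sign occurs $\nu$ times. Doing this for every $k$ gives (i).

For (ii), call $\xi\in P-p$ and $\eta\in Q-q$ feasible, where $P,Q$ are the strategy sets of $\Gamma\oplus\rho N_\nu$. Write
$$
v(p+\xi,q+\eta)=z+\ell_1(\xi)+\ell_2(\eta)+c(\xi,\eta)\tag{3.4}
$$
with $\ell_1,\ell_2$ linear and $c$ bilinear. For feasible vectors, $|c(\xi,\eta)|\le2d$.

Let $\eta_0$ be the sum of all vectors $\hat\eta$. Let $\Xi$ be the set of linear combinations of the vectors $\hat\xi$ with coefficients in $[0,1]$. All these vectors are feasible since the triples are disjoint. By (3.3), $\ell_1$ vanishes on $\Xi$, $\ell_2(\eta_0)=0$, and
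$$
c(\Xi,\eta_0)=\Big\{\sum_k\lambda_ke_k\;\Big|\;|\lambda_k|\le\rho\Big\}.
$$

Now consider a game (3.2) for the triple in (ii), with bound $\rho/8$. There are feasible $\xi_i,\eta$ with $a_i=z+\theta\ell_1(\xi_i)$ and $b=z+\theta\ell_2(\eta)$. Since $d\ge12\rho$, we have $\theta\le\frac12$. Thus $\bar\eta=\theta\eta+\frac12\eta_0$ and $\theta\xi_i+\frac12\xi$ with $\xi\in\Xi$ are feasible, and
$$
\big|c(\theta\xi_i+\tfrac12\xi,\bar\eta)-\tfrac14c(\xi,\eta_0)\big|\le2d(\theta^2+\theta)\le\rho/8 .
$$
Hence the support function of the compact convex set $c(\theta\xi_i+\frac12\Xi,\bar\eta)$ is at least $\rho/4-\rho/8$ on unit vectors. This set therefore contains the ball of radius $\rho/8$ around $0$.

Choose $\bar\xi_i\in\theta\xi_i+\frac12\Xi$ with $c(\bar\xi_i,\bar\eta)=w_i-a_i-b+z$. The rows $p,p+\bar\xi_1,\dots,p+\bar\xi_m$ and the columns $q,q+\bar\eta$ produce exactly the matrix (3.2). By the restriction principle, $(1,1)$ solves it. $\square$

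### 3.3 Local prices

**Lemma 3.5.** *There are a continuous function $r\colon Z\to(0,\infty)$ and unit vectors $\alpha(z)$, $z\in Z$, with the following property. Let $D^\pm(z)$ be the open ball with center $z\pm r(z)\alpha(z)$ and radius $r(z)$. For all compact sets $C^\pm\subseteq D^\pm(z)$, there are $r(z)$-crosses $(\tilde z,A,B)$ with $C^+\subseteq A$, $C^-\subseteq B$ and $\tilde z$ arbitrarily close to $z$.*

*Proof.* Fix $z$ and set
$$
\rho=\frac{\min\{1,\operatorname{dist}(z,\mathbb R^K\setminus Z)\}}{9\sqrt K},\qquad r=r(z)=\frac{\rho}{512\sqrt K}.
$$
Let $X_\nu$ be polytopes in the closed unit ball which converge to this ball. In the game $\Gamma_\nu$, player I chooses $x\in X_\nu$, player II chooses $y\in X_\nu$, and the payoff is $z+\rho(y-x)$. All payoffs of $\Gamma_\nu\oplus\rho N_\nu$ lie within $8\sqrt K\rho$ of $z$, hence in $Z$.

Apply (E) and Lemma 3.4 with $d=16\sqrt K\rho$, so that $\theta\rho=r\le\rho/8$. This gives points $x_\nu,y_\nu\in X_\nu$ and $r$-crosses $(z_\nu,A_\nu,B_\nu)$ with
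$$
z_\nu=z+\rho(y_\nu-x_\nu)+o(1),\qquad A_\nu=z_\nu+r(x_\nu-X_\nu),\qquad B_\nu=z_\nu+r(X_\nu-y_\nu).
$$
Apply Lemma 3.3 to two copies of this cross. The convex set $A_\nu\cap B_\nu$ has no interior points near its element $z_\nu$, so it has none at all.

Along a subsequence, $x_\nu\to x$ and $y_\nu\to y$. Then $A_\nu$ and $B_\nu$ converge to balls of radius $r$ whose centers have distance $r|x+y|$. By convexity, each compact subset of the interior of a limit ball eventually lies in the approximating sets. Thus the two balls have disjoint interiors, which means $|x+y|\ge2$. Consequently, $x=y$ is a unit vector and $z_\nu\to z$. Put $\alpha(z)=x$. $\square$

We fix these vectors from now on. Note that
$$
z+h\in D^\pm(z)\iff|h|^2<\pm2r(z)\alpha(z)^Th.\tag{3.5}
$$

**Lemma 3.6.** *The map $\alpha$ is continuous. Moreover, let $(z,A,B)$ be a cross. If $A$ has interior points, then $\alpha(z)^T(a-z)\ge0$ for all $a\in A$. If $B$ has interior points, then $\alpha(z)^T(b-z)\le0$ for all $b\in B$.*

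*Proof.* Since $r$ is continuous, the crosses used below have a common parameter. All relevant points can be kept in a ball $W$ around $z$ which is small enough for Lemma 3.3.

Assume $z_j\to z$ and $\alpha(z_j)\to\alpha'\ne\alpha(z)$. The vector $u=\alpha(z)-\alpha'$ satisfies $\alpha(z)^Tu>0>\alpha'^Tu$. By (3.5), for a fixed small $t>0$ and all large $j$,
$$
z+tu\in D^+(z)\cap D^-(z_j),\qquad z-tu\in D^-(z)\cap D^+(z_j).
$$
Lemma 3.5 gives crosses $(\tilde z,A,B)$ near $z$ and $(\tilde z',A',B')$ near $z_j$ such that $A\cap B'$ contains a neighborhood of $z+tu$ and $z-tu\in A'\cap B$. This contradicts Lemma 3.3. Hence $\alpha$ is continuous.

Assume the claim for $A$ fails. Then there is $u$ with $z+u\in\operatorname{int}A$ and $\alpha(z)^Tu<0$. Put $z'=z+tu$. For small $t>0$, continuity and (3.5) give
$$
z\in D^+(z'),\qquad z+2tu\in D^-(z')\cap\operatorname{int}A .
$$
So there is a cross $(\tilde z',A',B')$ near $z'$ such that $z\in A'\cap B$ and $A\cap B'$ contains a neighborhood of $z+2tu$. Again, this contradicts Lemma 3.3.

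For $B$, take $z+u\in\operatorname{int}B$ with $\alpha(z)^Tu>0$. Now $z\in D^-(z')$ and $z+2tu\in D^+(z')\cap\operatorname{int}B$, and Lemma 3.3 applies with the two crosses exchanged. $\square$

Call $(p,q)$ a *price equilibrium* if it is an $\alpha(z)$-saddle point for its own payoff $z=v(p,q)$.

Let $H_0$ be the game in which player I chooses $x\in[0,1]^K$, player II chooses $y\in[0,1]^K$, and the payoff is $\sum_k(x_k-y_k)e_k$. Define
$$
H=H_0\oplus N_1 .
$$
If $\gamma^Te_k>0$ for all $k$, then the origin is the only $\gamma$-saddle point of $H$, and its payoff is $0$. In this case, we say that $H$ is *adapted* to $\gamma$. For each $\gamma\ne0$, this can be achieved by the choice of the orthonormal basis. Note also that a pair is a $\gamma$-saddle point of a sum of games if, and only if, it is one in each summand.

**Lemma 3.7.** *Let $\Gamma\oplus\varepsilon H$ with $\varepsilon>0$ have payoffs in $Z$. By sign changes in $N_1$, each solution can be turned into a solution which is a price equilibrium.*

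*Proof.* Apply Lemma 3.4 to $(\Gamma\oplus\varepsilon H_0)\oplus\varepsilon N_1$. Because of $H_0$, both sets of the resulting cross have interior points. Lemma 3.6 gives the saddle point inequalities. $\square$

### 3.4 From prices to a preference

**Lemma 3.8.** *Let $G$ be a game with $g_{11}=z$ and*
$$
\alpha(z)^T(g_{i1}-z)>0>\alpha(z)^T(g_{1j}-z)\qquad\text{for all }i,j\ge2.\tag{3.6}
$$
*Then $(1,1)\in S(G)$.*

*Proof.* Write $\bar\alpha=\alpha(z)$. Choose $\kappa\in(0,1)$ such that (3.6) persists if $\bar\alpha$ is replaced by a unit vector at distance at most $\kappa$. Let $F$ be a finite $\kappa$-net in the unit sphere with $\bar\alpha\in F$.

Give the first row and the first column of $G$ the label $\bar\alpha$. Add one row and one column for every other element of $F$. For $\delta>0$, the new entries are
$$
\tilde g_{ff'}=z+\delta(f'-f)\quad(f,f'\in F),
$$
$$
\tilde g_{if}=z+\delta f,\qquad\tilde g_{fj}=z-\delta f\quad(f\in F\setminus\{\bar\alpha\},\ i,j\ge2).
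$$
Call the resulting game $\tilde G$.

Let $\gamma$ be any unit vector, let $F_\gamma$ be the set of maximizers of $\gamma^Tf$ over $F$, and take $f\in F_\gamma$. Then $|\gamma-f|\le\kappa$. In particular, $\gamma^Tf>0$, and (3.6) holds for $\gamma$ if $f=\bar\alpha$. Thus $(f,f)$ is a $\gamma$-saddle point of $\tilde G$, and the pure best replies to $f$ of either player are the elements of $F_\gamma$. Consequently, every $\gamma$-saddle point uses only rows and columns in $F_\gamma$, and its payoff lies within $2\delta$ of $z$.

Take $H$ adapted to $\bar\alpha$. For small $\delta$, the game $\tilde G\oplus\delta H$ has payoffs in $Z$. By (E) and Lemma 3.7, one of its solutions is a price equilibrium. By the previous paragraph, its payoff $z'$ lies within $(2+7\sqrt K)\delta$ of $z$. If $\delta$ is small enough, then $\gamma=\alpha(z')$ is so close to $\bar\alpha$ that $F_\gamma=\{\bar\alpha\}$ and $H$ is adapted to $\gamma$. The solution then consists of $(1,1)$ in $\tilde G$ and the origin in $H$. Restricting to $G$ proves the claim. $\square$

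**Proposition 3.9.** *The vectors $\alpha(z)$ are the normals of a betweenness preference $\precsim$. If $Z=\mathbb R^K$, then $\alpha$ is constant.*

*Proof.* Let $Z^\pm(z)=\{y\in Z\mid\pm\alpha(z)^T(y-z)>0\}$. Assume that, for some $z,z'$, both open sets
$$
Z^+(z)\cap Z^-(z')\qquad\text{and}\qquad Z^-(z)\cap Z^+(z')
$$
are non-empty. Take a $K$-dimensional simplex $T$ in the first and a point $y$ in the second. By Lemma 3.8, both $(1,1)$ and $(2,2)$ solve (3.1) for all $x\in T$. This contradicts Lemma 3.1.

An open subset of $Z$ which misses $Z^+(z)$ lies in $Z^-(z)$. Hence the sets $Z^-(z)$, $z\in Z$, are totally ordered by inclusion, and
$$
y\precsim z\;:\iff\;Z^-(y)\subseteq Z^-(z)
$$
defines a complete and transitive relation.

If $y\in Z^-(z)$, then $y\prec z$ because $y\notin Z^-(y)$. If $y\in Z^+(z)$, then $Z^-(y)$ meets $Z^+(z)$, so $z\prec y$. If $\alpha(z)^T(y-z)=0$, then the hyperplanes bounding $Z^-(y)$ and $Z^-(z)$ both pass through the interior point $y$ of $Z$. Since the two sets are nested, $\alpha(y)=\alpha(z)$ and $y\sim z$. This verifies Definition 2.3.

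Finally, nested half-spaces of $\mathbb R^K$ have the same unit normal. $\square$

The price equilibria are now exactly the elements of $S_\precsim$, and indifferent points have the same normal. It remains to deal with ties, which occur in every properly mixed saddle point.

*Proof of Theorem 2.4.* The first assertion is Lemma A.2.

(a) Let $(p,q)\in S_\precsim(G)$ have payoff $z$, and put $\bar\alpha=\alpha(z)$. Translate $P$ and $Q$ such that $p=0$ and $q=0$, and extend $v$ to their linear hulls by formula (3.4). Then $\bar\alpha^T\ell_1\ge0$ on $P$ and $\bar\alpha^T\ell_2\le0$ on $Q$. Let $P_0$ and $Q_0$ be the faces on which equality holds. For small $\delta>0$, set
$$
P'=\operatorname{co}(P\cup-\delta P_0),\qquad P_0'=\operatorname{co}(P_0\cup-\delta P_0),
$$
and define $Q',Q_0'$ in the same way. The function $\bar\alpha^T\ell_1$ is non-negative on $P'$ and vanishes exactly on $P_0'$. Moreover, $P_0'$ is a neighborhood of $0$ in its linear hull. The corresponding statements hold for $Q'$ and $Q_0'$.

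In the game $\Gamma$, player I chooses $(\xi,\eta')\in P'\times Q_0'$, player II chooses $(\eta,\xi')\in Q'\times P_0'$, and the payoff is
$$
v(\xi,\eta)+\delta\,(\xi^T\xi'+\eta^T\eta')\,\bar\alpha .
$$
The origin is an $\bar\alpha$-saddle point with payoff $z$, and it is the only one. Indeed, let $(\xi,\eta')$ be optimal for player I in the scalar game. Testing against $(0,0)$ gives $\xi\in P_0'$. Testing against all $(0,\xi')$ then gives $\xi=0$. Testing against all $(\eta,0)$ with $\eta\in Q_0'$ finally gives $\eta'=0$. The argument for player II is symmetric.

Take $H$ adapted to $\bar\alpha$, and $\delta$ so small that $\Gamma\oplus\delta H$ has payoffs in $Z$. The origin is its only $\bar\alpha$-saddle point and belongs to $S_\precsim(\Gamma\oplus\delta H)$. By Lemma A.2, every element of this set has a payoff indifferent to $z$, hence is an $\bar\alpha$-saddle point. So the origin is the only price equilibrium. By (E) and Lemma 3.7, it is a solution. The restriction principle gives $(p,q)\in S(G)$.

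For uniqueness, let $S_{\precsim'}\subseteq S$ for a betweenness preference with normals $\alpha'(z)$. Then $(z,\{y\mid z\precsim'y\},\{y\mid y\precsim'z\})$ is a cross, and Lemma 3.6 gives $\alpha'(z)=\alpha(z)$. The statement on $Z=\mathbb R^K$ follows from Proposition 3.9.

(b) Take $H$ for the standard basis. By Lemma 3.7, each solution of $G\oplus\varepsilon H$ belongs to $S_\precsim$ after sign changes. Since $S_\precsim$ satisfies the axioms, it is itself invariant under these sign changes. Thus the original solution belongs to $S_\precsim$.

(c) If $S$ is local, then $(v(p,q),v_{II}(q),v_I(p))$ is a cross for every solution $(p,q)$. Indeed, restriction produces the first row and column of (3.2), and the other entries do not matter.

Let $(p,q)$ be a solution with payoff $z$, and assume $a\prec z$ for some $a\in v_{II}(q)$. Choose $a_0,\dots,a_K\succ a$ with $z$ in the interior of their convex hull. Consider the game with rows
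$$
(z,z),\quad(a,a),\quad(z,a_0),\ \dots,\ (z,a_K).
$$
The pair $(1,1)$ has the same triple as in the one-column game with entries $z,a$, so it is a solution by restriction and locality. The pair $(2,2)$ is a solution by (a). Hence $(1,2)$ is a solution. It yields a cross $(z,A,B)$ with $z\in\operatorname{int}A$, contradicting Lemma 3.6. The transposed argument excludes $b\in v_I(p)$ with $z\prec b$. Thus $S\subseteq S_\precsim$. $\square$

## 4 Relationships to other solution concepts

In Sections 4.1 to 4.3, let $Z=\mathbb R^K$ with $K\ge2$. A *consistent refinement* is a concept which satisfies (E), (U) and (R) and selects only Shapley equilibria. Interchangeability is not assumed. The standard basis is $e_1,\dots,e_K$, and $e=(1,\dots,1)^T$. A *price vector* is an element $\alpha\in\operatorname{int}\mathbb R^K_+$ with $\alpha^Te=1$.

### 4.1 Shapley equilibria

If the order is given, prices can be read off from a single game.

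**Proposition 4.1.** *Let $S$ be a consistent refinement, let $z\in\mathbb R^K$ and let $L\ge1$ be an integer. There are price vectors $\alpha=\alpha_{z,L}$ and $\beta=\beta_{z,L}$ such that $(1,1)$ solves every game with at most $L$ columns which satisfies*
$$
g_{11}=z,\qquad\|g_{ij}-z\|_\infty\le L,\qquad\alpha^T(g_{i1}-z)\ge0\ge\beta^T(g_{1j}-z)\quad\text{for all }i,j.
$$

*Proof.* Player I chooses a trade $x\in[-L,L]^K$, a quote $\beta\in[-2,2]^K$, a number $s\in[0,L]$ and $\sigma\in[-3L,3L]^{K\times L}$. Player II chooses a trade $y\in[-L,L]^K$, a quote $\alpha\in[-2,2]^K$, a number $t\in[0,L]$ and $\tau\in[-1,1]^{K\times L}$. The payoff is
$$
z+\big(x-(\alpha^Tx)e\big)+\big(y-(\beta^Ty)e\big)+(s-t)e+\sum_{k,j}\sigma_{kj}\tau_{kj}e_k .
$$
Take a solution. It is a Shapley equilibrium, so $s=t=0$. Each $(\sigma_{kj},\tau_{kj})$ is a saddle point of the product $\sigma_{kj}\tau_{kj}$, so $\sigma=\tau=0$.

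The quote $\alpha$ moves the payoff only along $e$, so $-\alpha^Tx=2\|x\|_1$. If $x\neq0$, all components of $x+2\|x\|_1e$ are positive, and player I improves by choosing $x=0$. Hence $x=0$, and likewise $y=0$. The deviations $x=\pm e$ show $\alpha^Te=1$, and the deviation $x=-e_k$ shows $\alpha_k>0$. The same holds for $\beta$.

Let $G$ be as in the statement, and keep both quotes fixed. Represent row $i$ by
$$
x=g_{i1}-z,\qquad s=\alpha^Tx,\qquad\sigma_{\cdot j}=g_{ij}-g_{i1}-g_{1j}+z ,
$$
with any remaining columns of $\sigma$ equal to zero. Represent column $j\ge2$ by $y=g_{1j}-z$, $t=-\beta^Ty$ and $\tau_{\cdot j}=e$, with all other columns of $\tau$ equal to zero. Represent column 1 by the solution strategy. These strategies produce the payoffs $g_{ij}$, and $(1,1)$ is represented by the solution. The restriction principle applies. $\square$

For refinements, a much weaker form of interchangeability now suffices: two recommended strategies only need to form a Shapley equilibrium.

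**Theorem 4.2.** *Let $S$ be a consistent refinement such that $(p,q')$ is a Shapley equilibrium whenever $(p,q),(p',q')\in S(G)$. Then $S_\alpha\subseteq S$ for exactly one price vector $\alpha$. In particular, $S$ is not invariant under multiplication of one payoff component by any positive factor other than 1.*

*Proof.* Fix $(z,L)$ and $(z',L')$ with $L,L'\ge2$, and any prices as in Proposition 4.1. There are no points $x,y$ with
$$
\alpha_{z,L}^T(x-z)>0\ge\beta_{z',L'}^T(x-z'),\qquad\alpha_{z',L'}^T(y-z')\ge0\ge\beta_{z,L}^T(y-z)\tag{4.1}
$$
for which $\{x,y,z,z'\}$ has diameter less than $\min\{L,L'\}$. Otherwise, for small $\delta>0$, the game with rows $(z,y)$, $(x,z')$, $(x-\delta e,y)$ has the solutions $(1,1)$ and $(2,2)$, while $(2,1)$ is not a Shapley equilibrium.

Different price vectors are linearly independent. Taking $y=z'=z$ and $x$ close to $z$ therefore shows $\alpha_{z,L}=\beta_{z,L'}$ for all $L,L'\ge2$ and all admissible choices. Call this vector $\alpha_z$. If $\alpha_z\ne\alpha_{z'}$, then (4.1) can be solved, which is a contradiction for large $L=L'$. Thus $\alpha_z=\alpha$ is constant.

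Given an $\alpha$-saddle point of any game, append its two strategies as a first row and column. Proposition 4.1 with large $L$ and (R) show that it is a solution.

If $S_\gamma\subseteq S$ for a price vector $\gamma$, then $\gamma$ is an admissible choice in Proposition 4.1, so $\gamma=\alpha$. Invariance under the rescaling $\Lambda$ of one component would give $S_{\Lambda\alpha}\subseteq S$, although $\Lambda\alpha$ is not a multiple of $\alpha$. $\square$

### 4.2 Vector values and set Shapley equilibria

One could give up interchangeability and ask for a value, or for worst case optimality, instead. A *set Shapley equilibrium* [12] is a Shapley equilibrium consisting of a minimal and a maximal strategy.

**Theorem 4.3.** *Let $S$ be a consistent refinement.*

*(a) Some $2\times2$ game has two solutions with different payoffs.*

*(b) Some $2\times2$ game has a solution $(p,q)$ in which $p$ is not minimal. Hence no consistent refinement selects only set Shapley equilibria.*

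*Proof.* Take $\alpha=\alpha_{0,2}$ and $\beta=\beta_{0,2}$. Since $K\ge2$, there is $u\ne0$ with $\|u\|_\infty\le1$, $\beta^Tu=0$ and $\alpha^Tu\ge0$. By Proposition 4.1, $(1,1)$ solves both
$$
\begin{pmatrix}0&u\\u&u\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&u\\0&0\end{pmatrix}.
$$
Proposition 4.1 with $z=u$ shows that $(2,2)$ also solves the first game, which proves (a). The vector $u$ has a positive component. In the second game, the set $V_I$ of the second row is therefore strictly smaller than that of the first, which proves (b). $\square$

### 4.3 Strong Shapley equilibria

Hamel and Löhne call $(p,q)$ a *strong Shapley equilibrium* if
$$
V_I(p)\cap V_{II}(q)\subseteq\operatorname{Max}v_I(p)\cap\operatorname{Min}v_{II}(q).
$$
This refinement goes as far as consistency and independence of units allow.

**Theorem 4.4.** *The strong Shapley equilibria form a consistent refinement which is invariant under all maps $g\mapsto\Lambda g+c$, where $\Lambda$ is a positive diagonal matrix and $c\in\mathbb R^K$. No strictly smaller concept has these properties.*

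*Proof.* We first show that the strong Shapley equilibria are the union of the $S_\gamma$ over all price vectors $\gamma$.

Let $(p,q)$ be strong. There are no $a\in v_{II}(q)$ and $b\in v_I(p)$ with $a\le b$ and $a\ne b$, since such an $a$ would lie in $V_I(p)\cap V_{II}(q)$ but not in $\operatorname{Max}v_I(p)$. Thus the polyhedral cone generated by $v_I(p)-v_{II}(q)$ misses the unit simplex. Strict separation gives a price vector $\gamma$ with $(p,q)\in S_\gamma(G)$.

Conversely, let $(p,q)\in S_\gamma(G)$, and let $a\le w\le b$ with $a\in v_{II}(q)$ and $b\in v_I(p)$. From $\gamma^Tb\le\gamma^Ta$ we get $a=w=b$. This point maximizes $\gamma^T(\cdot)$ on $v_I(p)$ and minimizes it on $v_{II}(q)$, so $(p,q)$ is strong. The first assertion follows.

Now let $S$ be an invariant consistent refinement which selects only strong Shapley equilibria. For $L\ge2$, we have $\alpha_{0,L}=\beta_{0,L}$. Otherwise there is a small $x$ with $\alpha_{0,L}^Tx>0>\beta_{0,L}^Tx$. For small $\delta>0$, the pair $(1,1)$ then solves the game with rows $(0,x)$ and $(x-\delta e,0)$ without being strong.

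Take a $\gamma$-saddle point of a game $G$, where $\gamma$ is a price vector. By (R), we may assume that it is $(1,1)$. Let $L\ge2$ bound the number of columns. Choose $\Lambda$ such that $\Lambda\alpha_{0,L}$ is a small positive multiple of $\gamma$. Proposition 4.1 applies to the game with entries $\Lambda(g_{ij}-g_{11})$, and invariance gives $(1,1)\in S(G)$. $\square$

### 4.4 Different preferences and bi-matrix games

Since Theorem 2.4 presupposes no order, it also covers the extension to different preferences proposed at the end of [12]. Let $Z$ be as in Section 2, and let $\prec_I$ and $\prec_{II}$ be arbitrary irreflexive relations on $Z$. As in Bade [3], call $(p,q)$ an *equilibrium* if there is no $p'$ with $v(p',q)\prec_Iv(p,q)$ and no $q'$ with $v(p,q)\prec_{II}v(p,q')$.

**Corollary 4.5.** *Assume that every non-empty open subset of $Z$ contains two points $y\prec_Iz$. A consistent concept which satisfies (E) and (I) and selects only equilibria exists if, and only if, the strict part of some betweenness preference contains both $\prec_I$ and $\prec_{II}$.*

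*Proof.* If $\precsim$ is such a preference, take $S_\precsim$. Conversely, a concept as described satisfies (D), so it contains some $S_\precsim$. If $y\prec_Iz$ and $z\precsim y$, then $z$ is selected in the one-column game with entries $z,y$, although it is not an equilibrium. If $y\prec_{II}z$ and $z\precsim y$, the same happens to $y$ in the one-row game with these entries. $\square$

A scalar bi-matrix game is a game with $Z=\mathbb R^2$ whose two components are the gains of the two players. By Theorem 2.4, every concept for such games which satisfies the five axioms contains $S_\alpha$ for a unique unit vector $\alpha$. If the concept treats the players alike, then uniqueness gives $(\alpha_1,\alpha_2)=(-\alpha_2,-\alpha_1)$. Up to sign, the underlying zero-sum game is then the game of payoff differences.

## 5 Conclusions and perspectives

Existence, interchangeability and consistency, together with minimal decisiveness, determine a complete preference and its minimax solution. A theory for vector payoffs which does not fix exchange rates must therefore give up one of these requirements. This explains the position of the concepts in [12]. Set relation equilibria keep interchangeability, so they have to depend on unused strategies. Strong Shapley equilibria keep consistency, and they cannot be refined consistently without reference to units or origins.

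Two questions remain open. The proof needs room around each payoff, so it says nothing about the boundary of a closed set of outcomes, such as lotteries without full support. It also uses games of unbounded size, and it is not clear whether the axioms already determine the preference when they are imposed only on games whose size is bounded in terms of $K$.

## Appendix

Let $\Gamma=(P,Q,v)$ be a game on polytopes. A pair $(p,q)$ is said to solve $\Gamma$ if it is the pair of barycenters of a solution of the matrix game played on the vertices of $P$ and $Q$. Axioms (E) and (I) carry over directly.

**Lemma A.1.** *Let $S$ be consistent. Then a pair of mixtures of vertices is a solution if, and only if, its barycenters solve $\Gamma$. Moreover, the restriction principle of Section 3 holds.*

*Proof.* Two mixtures of vertices with the same barycenter produce the same row of payoffs. Append this row and apply (R) once for each mixture. It follows that one mixture can replace the other in any solution. The same holds for columns, which proves the first claim.

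Let $(\varphi(p'),\psi(q'))$ solve $\Gamma$. Append the images of the vertices of $P'$ and $Q'$ as new rows and columns. Write $p'$ and $q'$ as mixtures of vertices. By (R), the corresponding mixtures of the new rows and columns form a solution. By (U), all old rows and columns can be deleted. $\square$

**Lemma A.2.** *For a betweenness preference, $S_\precsim$ is local and satisfies the five axioms. The payoffs of any two elements of $S_\precsim(G)$ are indifferent.*

*Proof.* Locality, (U) and (R) follow from the definition. An interior point of a full-dimensional simplex is not a least element for $\precsim$, which gives (D).

A complete and transitive relation on a subset of $\mathbb R^K$ with relatively closed upper and lower contour sets is represented by a continuous function $u$ (Debreu [8]). Here the contour sets are convex, so $u\circ v$ is quasi-convex in $p$ and quasi-concave in $q$. A continuous function with these properties on a product of compact convex sets has a saddle point (Sion [23]). This gives (E).

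For $(p,q),(p',q')\in S_\precsim(G)$, we have
$$
v(p,q)\precsim v(p',q)\precsim v(p',q')\precsim v(p,q')\precsim v(p,q).
$$
So the four payoffs are indifferent, and $(p,q')$ satisfies the saddle point inequalities. This gives (I) and the last claim. $\square$
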